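# A log log Law for 3DPG: The Exact Age of Information Threshold at Stable Equilibria of Networked Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Deep Deterministic Policy Gradient (3DPG) trains every agent against outdated copies of the other agents' policies. For step sizes of order $n^{-1/q}$, $1\le q<2$, its analysis requires the Age of Information (AoI) to be dominated by a random variable $\bar\tau$ with a finite $q$-th moment. We determine the exact requirement at exponentially stable equilibria. It is $\mathbb E\log\log\bar\tau<\infty$ for $q=1$ and $\mathbb E[\bar\tau^{q-1}/\log\bar\tau]<\infty$ for $q>1$. If it holds, iterates that remain in a compact part of the basin converge almost surely with the delay-free rate exponent. If it fails, a single data-independent network, stationary when $q>1$, almost surely prevents convergence to every equilibrium at which some delay pattern amplifies the sampling noise. For scalar gradient play we classify these equilibria: outside a boundary case, an equilibrium needs either no moment or exactly the one above. Finally, we construct a fully cooperative Markov game in which 3DPG always has bounded iterates and attains the threshold.

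**Index Terms.** Actor-Critic Algorithms, Age of Information, Almost Sure Convergence, Lower Bounds, Multi-Agent Reinforcement Learning, Networked Systems

## I. Introduction

Multi-agent actor-critic algorithms evaluate local gradients at the policies of the other agents. In a networked system, these policies arrive late or not at all. Redder, Ramaswamy and Karl [1] introduced 3DPG for this setting. They showed that the gradient errors caused by AoI vanish if the step size is $\mathcal O(n^{-1/q})$ and the AoI is dominated by a variable $\bar\tau$ with $\mathbb E\bar\tau^q<\infty$. For the step size $c/n$, they later reduced the requirement to an arbitrary positive moment [2].

These conditions are sufficient, but they do not say how poor a network must be before learning fails in a given game. We answer this question for exponentially stable equilibria.

| Step size | Condition in [1] | Weakest earlier moment condition known to us | Exact condition |
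|---|---|---|---|
| $c/n$ | $\mathbb E\bar\tau<\infty$ | $\mathbb E\bar\tau^p<\infty$ for some $p>0$ [2] | $\mathbb E\log\log\bar\tau<\infty$ |
| $cn^{-1/q}$, $1<q<2$ | $\mathbb E\bar\tau^q<\infty$ | $\mathbb E\bar\tau^q<\infty$ [1], [3] | $\mathbb E[\bar\tau^{q-1}/\log\bar\tau]<\infty$ |

### A. The Origin of the Logarithm

Measure time by accumulated step size. Near a stable equilibrium, sampling noise keeps the iterates at a distance that is polynomially small in $n$. One time unit of stale information can enlarge this distance by at most a constant factor. The network therefore needs about $\log n$ such units to undo what the agents have learned. The exact condition separates networks that supply only $o(\log n)$ such units up to step $n$ from networks that can supply any multiple of $\log n$ in a row, infinitely often.

### B. Main Contributions and Paper Summary

- We prove convergence under the new condition, including for networks whose accumulated delay does not vanish (Theorem 1).
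- We prove a matching lower bound for every *fragile* equilibrium. The network does not depend on the game (Theorem 2).
- We decide which equilibria of scalar gradient play are fragile, apart from a boundary case (Theorem 3).
- We give one fixed cooperative game in which 3DPG, with all actor and critic weights trained, attains the threshold (Theorem 4).

**Paper organization.** Sections II and III give the setting, and Section IV states the results. Section V analyzes the AoI. Sections VI–IX prove the four theorems, and Section X concludes.

## II. Markov Games and the 3DPG Algorithm

In a $D$-agent Markov game, agent $i$ observes a component $s^i_n$ of the state $s_n$. It plays $a^i_n=\pi^i(s^i_n;\phi^i_n)+\mathcal N^i_n$, where $\mathcal N^i_n$ is exploration noise, and receives the reward $r^i(s_n,a_n)$. The discount factor is $\gamma\in(0,1)$.

Agent $i$ holds a critic $Q^i(s,a;\theta^i)$ and the aged policy vector $\hat\phi^i_n=(\phi^j_{n-\tau_{ij}(n)})_j$, where $\tau_{ii}=0$. With one fresh transition per step and equal actor and critic step sizes, 3DPG [1] is

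$$
\begin{aligned}
\theta^i_{n+1}&=\theta^i_n+\alpha(n)\nabla_{\theta}Q^i(s_n,a_n;\theta^i_n)\big[r^i(s_n,a_n)+\gamma Q^i(s_{n+1},\pi(s_{n+1};\hat\phi^i_n);\theta^i_n)-Q^i(s_n,a_n;\theta^i_n)\big],\\
\phi^i_{n+1}&=\phi^i_n+\alpha(n)\nabla_{\phi^i}\pi^i(s^i_n;\phi^i_n)\,\nabla_{a^i}Q^i(s_n,\pi(s_n;\hat\phi^i_n);\theta^i_n).
\end{aligned}\tag{1}
$$

With $x^i=(\theta^i,\phi^i)$, this is a special case of

$$
x^i_{n+1}=x^i_n+\alpha(n)F^i(x_n,\hat x^i_n,\xi_n),\qquad \hat x^i_n=\big(x^j_{n-\tau_{ij}(n)}\big)_{j\ne i}.\tag{2}
$$

Here $x_0$ is deterministic and $\xi_n$ is the sample used at step $n$. The first argument covers the agent's own parameters and the dependence of the executed actions on the current policies. We write $F(x,\hat x,\xi)$ for the stacked update, and $F(x,\xi)$ for its value when all copies are current.

## III. Assumptions and Fragile Equilibria

### A. Network Assumptions

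A *network* is a family of integer-valued processes with $0\le\tau_{ij}(n)\le n$ and $\tau_{ij}(n+1)\le\tau_{ij}(n)+1$. The last inequality says that agents keep the newest policy they have received. A network is *stationary* if $\tau_{ij}(n)=\min\{n,\tilde\tau_{ij}(n)\}$ for a stationary process $\tilde\tau$ that satisfies the same growth inequality.

**(A1)** There is a finite, nonnegative, integer-valued variable $\bar\tau$ with $\mathbb P(\tau_{ij}(n)>m)\le\mathbb P(\bar\tau>m)$ for all $i,j,n,m$.

### B. Algorithm and Sampling Assumptions

**(A2)** $\alpha(n)=c(n+1)^{-1/q}$ with $c>0$ and $q\in[1,2)$. We put $t_n=\sum_{m<n}\alpha(m)$.

**(A3)** The samples lie in a compact metric space. The map $F$ and its derivative in $(x,\hat x)$ are jointly continuous.

**(A4)** There are a $C^1$ map $h$ and $\delta>0$ with the following property. Put $w_n=F(x_n,\xi_n)-h(x_n)$. Almost surely on $\{\sup_n|x_n|<\infty\}$, for every $T>0$,
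$$\max_{m\ge n:\ t_m\le t_n+T}\Big|\sum_{k=n}^{m-1}\alpha(k)w_k\Big|=\mathcal O(n^{-\delta}).$$

Assumption (A4) does not require independent samples, so $\xi_n$ may be Markovian or drawn from a replay memory. For the lower bound we use a concrete sampling model.

**(A5)** $\xi_n=(\omega_n,\omega_{n+1})$, where the $\omega_n$ are i.i.d. and $\omega_{n+1}$ is independent of $\mathcal F_n=\sigma(\omega_m,\tau_{ij}(m):m\le n)$. In this case $h(x)=\mathbb EF(x,\xi_0)$.

In (1), this corresponds to $\omega_n=(s_n,\mathcal N_n)$ with independently drawn states. By Lemma 1 below, (A5) implies (A4) for every $\delta<1/(2q)$.

We call $x_*$ a *stable equilibrium* if $h(x_*)=0$ and the largest real part of an eigenvalue of $J=\nabla h(x_*)$ is $-\lambda<0$. Let $\mathcal C$ be the event that $x_n$ eventually remains in a compact subset of the basin of $x_*$ for $\dot x=h(x)$. If $x_*$ is globally attracting, $\mathcal C$ is the event $\sup_n|x_n|<\infty$, which [1] assumes to have probability one.

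### C. Fragile Equilibria

A *pattern* $g$ of length $P$ consists of nondecreasing maps $g_{ij}:\{0,\dots,P-1\}\to\mathbb N_0$ with $g_{ij}(p)\le p$. It prescribes that, during cell $p$, agent $i$ uses the parameters that agent $j$ had at the start of cell $g_{ij}(p)$.

Under (A5), let $A$ be the mean derivative of $F$ in $x$ at the equilibrium. Let $B_{ij}$ be the mean derivative of $F^i$ in the aged copy of $x^j$. For $T>0$, let $M(g,T)$ be the linear map $y(0)\mapsto y(PT)$ defined by

$$
\dot y^i(t)=(Ay(t))^i+\sum_{j\ne i}B_{ij}\,y^j(g_{ij}(p)T),\qquad pT\le t<(p+1)T.\tag{3}
$$

The effect of replacing one sample $\omega_1$ by an independent copy $\omega_1'$ is
$$V=F(x_*,(\omega_0,\omega_1))+F(x_*,(\omega_1,\omega_2))-F(x_*,(\omega_0,\omega_1'))-F(x_*,(\omega_1',\omega_2)).$$

**Definition 1.** A stable equilibrium is *fragile* if, for some $g$ and $T$, the spectral projection of $V$ onto the eigenvalues of $M(g,T)$ of modulus greater than one is nonzero with positive probability.

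If $V$ has nonsingular covariance, this means that the spectral radius $\rho(M(g,T))$ exceeds one for some $g$ and $T$.

### D. Discussion of the Assumptions and Related Work

Moment conditions on delays go back to Borkar [4] and are used in [1]–[3], [5]. The analyses in [1]–[3] show that the step size accumulated over the delay tends to zero. The idea of checking the AoI along a subsequence and interpolating by unit growth is from [2], and we use it in Lemma 2. That paper also proves boundedness and treats general attractors. We restrict attention to stable equilibria and obtain a necessary and sufficient condition. Zhou et al. [6] handle deterministic, polynomially growing delays in optimization by taking steps smaller than $1/n$.

Gradient play can cycle even without delays [11]. We therefore make the behavior of the delay-free ODE an explicit hypothesis and do not use the convergence theorem of [1].

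The matrix $|H|$ in Theorem 3, and the use of alternating signs to realize it, come from the chaotic relaxation of Chazan and Miranker [7]. Their divergent schedules have delays comparable to the relaxation time throughout, which (A1) and (A2) exclude. Theorem 3(a) localizes the maximum-norm argument of Tsitsiklis [8]. Pemantle [9] showed that noise prevents convergence to equilibria that are unstable for the ODE, whereas ours are stable. The coupling in Lemma 5 adapts an idea that Jin et al. [10] used for saddle points.

## IV. Main Results

Define
$$\Psi_1(x)=\log\log(x+3),\qquad \Psi_q(x)=\frac{x^{q-1}}{\log(x+3)}\quad(1<q<2).$$

**Theorem 1.** *Assume (A1)–(A4), and let $x_*$ be a stable equilibrium.*

*(a) If $\mathbb E\Psi_q(\bar\tau)<\infty$, then almost surely on $\mathcal C$,*
$$|x_n-x_*|\le n^{-\delta_*+o(1)},$$
*where $\delta_*=\delta$ for $q>1$ and $\delta_*=\min\{\delta,c\lambda\}$ for $q=1$.*

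*(b) If $q=1$ and the network is stationary, the same holds without a moment condition.*

*(c) For every $\bar\tau$, $|x_n-x_*|\mathbf 1_{\mathcal C}\to0$ in probability.*

**Theorem 2.** *Suppose $\mathbb E\Psi_q(\bar\tau)=\infty$. There is a network satisfying (A1), whose law depends only on $D$, $q$ and the law of $\bar\tau$, with the following property. Run any iteration (2) satisfying (A2), (A3) and (A5) on it, with samples independent of the network. Then for every fragile equilibrium $x_*$ there is $r>0$ such that, for every $x_0$,*
$$\limsup_{n\to\infty}|x_n-x_*|\ge r\quad\text{almost surely}.$$
*For $q>1$, the network is stationary and ergodic.*

By *scalar gradient play* we mean (2) under (A2), (A3) and (A5), where each $x^i$ is a real number and $F^i$ depends only on $x^i$, $\hat x^i$ and $\omega_{n+1}$.

**Theorem 3.** *Let $x_*$ be a stable equilibrium of scalar gradient play. Suppose that all $J_{ii}<0$ and that $F(x_*,\xi_0)$ has nonsingular covariance. Let $H_{ij}=-J_{ij}/J_{ii}$ for $j\ne i$ and $H_{ii}=0$ be the best-response matrix, and let $|H|$ be its entrywise absolute value.*

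*(a) If $\rho(|H|)<1$, then $x_n\to x_*$ almost surely on $\mathcal C$, under (A1) with any $\bar\tau$.*

*(b) If $\rho(|H|)>1$, then $x_*$ is fragile.*

**Theorem 4.** *There is a three-agent Markov game with a common reward, and with smooth one-neuron actors and critics, such that the following holds. Consider (1) under (A2) and (A5), with any $\gamma\in(0,1)$ and any initial weights. Let $x_*$ consist of the unique Nash equilibrium in the policy class and its exact critics.*

*(a) The iterates are almost surely bounded on every network.*

*(b) If $\mathbb E\Psi_q(\bar\tau)<\infty$, then $x_n\to x_*$ almost surely on every network satisfying (A1).*

*(c) If $\mathbb E\Psi_q(\bar\tau)=\infty$, then on the network of Theorem 2, $x_n\to x_*$ in probability, but the policy parameters $\phi_n$ almost surely have no limit.*

This game satisfies Assumptions (A3)–(A6) of [1], and its data have age zero. The failure in (c) is therefore caused by old policies alone.

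## V. Preliminaries and Age of Information Analysis

**Lemma 1.** *Under (A2) and (A3), (A5) implies (A4) for every $\delta<1/(2q)$.*

*Proof.* See the Appendix. ∎

### A. Counting Stale Windows

Let $\nu(n)=\min_{i,j}(n-\tau_{ij}(n))$ be the oldest time stamp in use. It is nondecreasing. Define the *lag* as $\ell(n)=t_n-t_{\nu(n)}$.

Fix $T,\eta>0$ and let $n_k=\min\{n:t_n\ge kT\}$. Window $k$ is $\{n_k,\dots,n_{k+1}\}$. It is *stale* if $\ell(n)>\eta$ somewhere in it, and $\chi_k$ denotes the indicator of this event. By (A2), $n_{k+1}-n_k=\mathcal O(n_k^{1/q})$, and

$$
n_k\asymp e^{kT/c}\quad(q=1),\qquad n_k^{1/q}\asymp k^{1/(q-1)}\quad(q>1).\tag{4}
$$

**Lemma 2.** *Under (A1) and (A2), $\mathbb E\chi_k\to0$. If $\mathbb E\Psi_q(\bar\tau)<\infty$, or if $q=1$ and the network is stationary, then*
$$\sum_{j\le k}\chi_j=o(\log n_k)\quad\text{almost surely}.\tag{5}$$

*Proof.* Let $b=\min\{1/4,\eta/(4c)\}$ and $L=\lfloor bn_k^{1/q}\rfloor$, with $k$ large. Window $k$ contains a bounded number of the checkpoints $n_k,n_k+L,n_k+2L,\dots$.

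Suppose all ages are at most $L$ at these checkpoints. Then they are at most $2L$ throughout the window. Hence $\nu(n)\ge n_k/2$ and $\ell(n)\le2Lc(n_k/2)^{-1/q}\le\eta$ there. A union bound gives
$$\mathbb E\chi_k\le C\,\mathbb P(\bar\tau>bn_k^{1/q})\to0.$$
By Tonelli's theorem and (4), summing over large $k$,
$$\mathbb E\sum_k\frac{\chi_k}{\log n_k}\le C\,\mathbb E\sum_{k:\ bn_k^{1/q}<\bar\tau}\frac1{\log n_k}\le C'\big(1+\mathbb E\Psi_q(\bar\tau)\big).$$
Indeed, for $q=1$ the inner sum has $\mathcal O(\log(\bar\tau+3))$ terms, of order $1/k$. For $q>1$ it has $\mathcal O(1+\bar\tau^{q-1})$ terms, of order $1/\log k$. If the expectation is finite, Kronecker's lemma gives (5).

Now let $q=1$ and let the network be stationary. By Birkhoff's theorem, almost surely there is an $R$ for which $\{n:\max_{i,j}\tilde\tau_{ij}(n)\le R\}$ has a positive density. The last element of this set before $n$ is then $n-o(n)$. Unit growth gives $\tau_{ij}(n)=o(n)$. So $\ell(n)\to0$, and only finitely many windows are stale. ∎

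**Remark 1.** The lag need not vanish under the condition of Theorem 1(a). Take $q=1$ and $\mathbb P(\bar\tau\ge m)=1/\log(m+3)$ for $m\ge1$. Independently for each $j$, with probability $\mathbb P(\bar\tau\ge2^j)$, drop all messages strictly between $2^j$ and $2^{j+1}$. Then (A1) holds and $\mathbb E\Psi_1(\bar\tau)<\infty$, but $\limsup\ell(n)=c\log2$ almost surely.

### B. A Network That Plays Every Pattern

A *run* of a pattern $g$ on a grid $m_0<\dots<m_P$ is a stretch of time on which
$$n-\tau_{ij}(n)=m_{g_{ij}(p)}\quad\text{for } m_p\le n<m_{p+1}.$$
Its *cell lengths* are the numbers $t_{m_{p+1}}-t_{m_p}$. A run starts with all ages equal to zero. So any concatenation of runs and slots of age zero is a network.

A *$(g,I,\kappa)$-burst at $m$* consists of $\lceil\kappa\log m\rceil$ consecutive runs of $g$, starting at $m$, with all cell lengths in $I$.

**Lemma 3.** *If $\mathbb E\Psi_q(\bar\tau)=\infty$, there is a network satisfying (A1) that almost surely contains infinitely many $(g,I,\kappa)$-bursts, for every pattern $g$, nonempty open interval $I\subset(0,\infty)$ and $\kappa>0$. It does not depend on $c$, and it is stationary and ergodic if $q>1$.*

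*Proof. Case $q>1$.* Let $f_j=\mathbb P(2^j\le\bar\tau<2^{j+1})$. The hypothesis says that
$$\sum_{j\ge1}2^{j(q-1)}f_j/j=\infty.$$
Cut this series into consecutive finite blocks of sum at least one. Assign infinitely many blocks to each of the countably many pairs $(g,\kappa)$ with $\kappa\in\mathbb N$. This gives disjoint index sets $\mathcal J(g,\kappa)$, on each of which the series diverges. From each set, discard the finitely many $j$ with $2^j<P$.

For $j\in\mathcal J(g,\kappa)$, a *cycle of type $j$* consists of $\kappa j$ runs of $g$, with $L_j=\lfloor2^j/P\rfloor$ slots per cell. Give it probability $f_j/(\kappa jPL_j)$. With the remaining probability, a cycle is one slot of age zero. The mean cycle length $\mu$ lies in $[1,2]$.

Concatenate i.i.d. cycles and take the stationary version of this regenerative process, which is ergodic. A given slot lies in a cycle of type $j$ with probability $f_j/\mu$, and all ages there are below $2^j$. Therefore
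$$\mathbb P(\tau_{il}(n)>m)\le\sum_{j:\,2^j>m}f_j\le\mathbb P(\bar\tau>m)$$
for every link $(i,l)$.

Fix $g$, $\kappa$ and $[T_1,T_2]\subset I$ with $T_1<T_2$. Let $E_k$ be the event that the $k$-th cycle starting after time zero has a type $j\in\mathcal J(g,\kappa)$ with $cL_j(\mu k)^{-1/q}\in[T_1,T_2]$. For large $j$, the number of such $k$ is of order $2^{jq}$. Hence $\sum_k\mathbb P(E_k)=\infty$. The $E_k$ are independent, so infinitely many occur.

By the strong law, the $k$-th cycle starts at a time $m\sim\mu k$. On $E_k$ we have $k\asymp2^{jq}$, so the cycle lasts $\mathcal O(j2^j)=o(m)$ slots. Its cell lengths are thus $(1+o(1))cL_j(\mu k)^{-1/q}$, and they eventually lie in $I$. It contains $\kappa j\ge(\kappa/2)\log m$ runs for large $k$. Since $\kappa$ is arbitrary, the claim follows.

*Case $q=1$.* Let $N_j=2^{2^j}$ and $p_j=\mathbb P(\bar\tau\ge N_j)$. The hypothesis says that $\sum_jp_j=\infty$. Since $p_j$ is monotone, the sum diverges along every arithmetic progression.

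Divide time into deterministic stages. Label them by triples $(g,\varrho,d)$, with $\varrho>1$ rational and $d\in\mathbb N$, so that each triple occurs infinitely often. A stage consists of consecutive blocks $[N_j,N_{j+d})$. Each block is independently *active* with probability $p_{j+d}$. The stage ends once these probabilities sum to at least one.

In an active block with $(\varrho-1)N_j\ge1$, place as many complete runs of $g$ as fit on the grid $\lceil\varrho^kN_j\rceil$, $k\ge0$. All other slots have age zero. Ages in the block are below $N_{j+d}$, and they are nonzero with probability at most $\mathbb P(\bar\tau\ge N_{j+d})$. So (A1) holds.

Each stage has an active block with probability at least $1-e^{-1}$, independently of the other stages. Thus every triple has infinitely many active blocks. Their cell lengths tend to $c\log\varrho$, and they contain at least $(2^d-1)\log N_j/(P\log\varrho)-2$ runs. Choose $\varrho$ with $c\log\varrho\in I$, and then choose $d$ large. ∎

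## VI. Convergence Analysis

Take $x_*=0$ and write (2) as
$$x_{n+1}=x_n+\alpha(n)\big(h(x_n)+w_n+e_n\big),\qquad e_n=F(x_n,\hat x_n,\xi_n)-F(x_n,\xi_n).$$
We track the largest iterate that can still be in use at the start of window $k$,
$$u_k=\max\{|x_m|:\nu(n_k)\le m\le n_k\}.$$

**Lemma 4.** *Assume (A2)–(A4) and fix $\lambda'\in(0,\lambda)$. Almost surely on $\mathcal C$, there are sample path dependent $T\in\mathbb N$, rational $\eta>0$ and $C\ge1$ such that, for all large $k$,*
$$U_k:=\max\{|x_m|:\nu(n_k)\le m\le n_{k+1}\}\le C(u_k+n_k^{-\delta}),\tag{6}$$
$$u_{k+1}\le e^{-\lambda'T}u_k+Cn_k^{-\delta}\quad\text{if }\chi_k=0.\tag{7}$$

*Proof.* Let $K$ be a compact subset of the basin that eventually contains the iterates, and let $\Phi_t$ be the flow of $h$. For $\lambda''\in(\lambda',\lambda)$, there is $C_0$ with $|\Phi_t(x)|\le C_0e^{-\lambda''t}|x|$ on $K$. Choose an integer $T\ge3$ with $C_0e^{-\lambda''(T-2)}\le\frac12e^{-\lambda'T}$.

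The iterates and these flow lines are bounded. Hence there is $L$ with
$$|h(x_n)|\le L|x_n|,\qquad|e_n|\le L\max_{\nu(n)\le m\le n}|x_n-x_m|.$$
Let $W_k=\mathcal O(n_k^{-\delta})$ bound the sums of $\alpha(n)w_n$ over subintervals of window $k$. Since $\nu$ is nondecreasing, Gronwall's inequality for the running maximum gives
$$U_k\le e^{3L(T+1)}(u_k+W_k).$$
This proves (6).

Suppose $\chi_k=0$, where $\eta\le1$ and $k$ is so large that $\alpha(n_k-1)\le\eta$. The steps of the window with $\nu(n)<n_k$ have total step size at most $2\eta$, and for them $|e_n|\le2LU_k$. For the other steps, summing the increments since $\nu(n)$ gives $|e_n|\le L(3L\eta U_k+W_k)$. Consequently,
$$\sum_{n_k\le n<n_{k+1}}\alpha(n)|e_n|\le C_1(\eta u_k+W_k),$$
where $C_1$ does not depend on $\eta$.

Because $h(0)=0$, the Euler discretization error over the window is $\mathcal O(\alpha(n_k)u_k)$. A second use of Gronwall's inequality yields
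$$|x_n-\Phi_{t_n-t_{n_k}}(x_{n_k})|\le C_2(\eta u_k+W_k)$$
throughout the window, with $C_2$ independent of $\eta$. Every $n\in[\nu(n_{k+1}),n_{k+1}]$ satisfies $t_n-t_{n_k}\ge T-2$. Choosing $C_2\eta\le\frac12e^{-\lambda'T}$ proves (7). ∎

*Proof of Theorem 1.* In cases (a) and (b), (5) holds almost surely for all integer $T$ and rational $\eta$ simultaneously. Apply (6) in stale windows and (7) in the others. With $\Lambda=Ce^{\lambda'T}$ and a sample path dependent $k_0$,
$$u_k\le C'\Lambda^{\sum_{j<k}\chi_j}\Big(e^{-\lambda'Tk}+\sum_{k_0\le j<k}e^{-\lambda'T(k-j)}n_j^{-\delta}\Big).$$
By (5), the prefactor is $n_k^{o(1)}$. By (4), the bracket is $\mathcal O(n_k^{-\delta})$ for $q>1$ and $\mathcal O(kn_k^{-\min\{\delta,c\lambda'\}})$ for $q=1$. Inequality (6) extends the bound to the whole window. Letting $\lambda'\uparrow\lambda$ along a sequence proves (a) and (b).

For (c), split $\mathcal C$ according to the countably many values of $(T,\eta)$, and fix one of them. Fix $R\in\mathbb N$. If the $R$ windows before window $k$ are not stale, then (7) gives
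$$u_k\le e^{-\lambda'TR}\sup_m|x_m|+o(1).\tag{8}$$
By Lemma 2, the probability that one of these windows is stale tends to zero. Use (6), let $k\to\infty$, and then let $R\to\infty$. ∎

## VII. Escape from Fragile Equilibria

**Lemma 5.** *Assume (A2), (A3) and (A5), and let $x_*$ be fragile through $(g,T)$. There are $r,\kappa,p>0$ and an open interval $I\ni T$ such that the following holds for all large $m$. If a deterministic network has a $(g,I,\kappa)$-burst at $m$, then*
$$\mathbb P\big(|x_n-x_*|\le r\text{ throughout the burst}\mid\mathcal F_m\big)\le1-p.$$

*Proof. Step 1: an expanding cone.* Let $M=M(g,T)$. Decompose vectors as $v=v^u+v^s$, according to the eigenvalues of $M$ of modulus greater than one and at most one. Choose norms on the two subspaces and numbers $\rho_1>\rho_2>1$ with
$$|Mv^u|\ge\rho_1|v^u|,\qquad|Mv^s|\le\rho_2|v^s|.$$
Put $\|v\|=|v^u|+|v^s|$.

By fragility, there are $b,p>0$ with $\mathbb P(|V^u|\ge2b)\ge4p$. The vector $V$ is bounded, say $\|V\|\le C_V$. Set
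$$\Theta=1+C_V/b,\qquad\bar\rho=\frac{\rho_1+\rho_2}2,\qquad\zeta=\frac{\rho_1-\rho_2}{2(1+\Theta)}.$$
If $|v^s|\le\Theta|v^u|$ and $\|v_+-Mv\|\le\zeta\|v\|$, then
$$|v_+^u|\ge\bar\rho|v^u|,\qquad|v_+^s|\le\bar\rho\,\Theta|v^u|\le\Theta|v_+^u|.\tag{9}$$
Let $\kappa=2/\log\bar\rho$ and $I=(T-\eta,T+\eta)$. The small numbers $\eta$ and $r$ are fixed in Steps 2 and 3.

*Step 2: two coupled trajectories.* Let $m=m_0<m_1<\dots<m_K$ be the endpoints of the runs, and put $m'=m_1-1$. For large $m$, we have $m+1<m'\le Cm$.

Let $x'_n$ be the trajectory obtained by replacing $\omega_{m'}$ with an independent copy, and put $d_n=x_n-x'_n$. Let $G$ and $G'$ be the events that the respective trajectories stay within $r$ of $x_*$ on $[m_0,m_K]$. They have the same conditional probability given $\mathcal F_m$.

Only the samples $\xi_{m'-1}$ and $\xi_{m'}$ differ. On $G\cap G'$, all current and aged parameters used during the burst are within $r$ of their equilibrium values. Hence
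$$d_{m_1}=\alpha(m')\big(\tilde V+\mathcal O(r)+o(1)\big),$$
where $\tilde V$ has the law of $V$ and is independent of $\mathcal F_m$. For small $r$ and large $m$, the error in the bracket has norm at most $b$. If also $|\tilde V^u|\ge2b$, then
$$|d^u_{m_1}|\ge b\,\alpha(m'),\qquad|d^s_{m_1}|\le\Theta|d^u_{m_1}|.\tag{10}$$

*Step 3: propagation over one run.* Let $\mathbf A(\xi)$ be the derivative of $F$ in $(x,\hat x)$ at the equilibrium. The series $\sum_n\alpha(n)(\mathbf A(\xi_n)-\mathbb E\mathbf A)$ converges almost surely. Indeed, its even terms are independent and centered with summable variances, and so are its odd terms.

Let $\Omega_m$ be the event that all sums of this series over intervals in $(m,\infty)$ have norm at most $\eta$. It is independent of $\mathcal F_m$, and $\mathbb P(\Omega_m)\ge1-2p$ for large $m$.

On $G\cap G'$, for $m_1\le n<m_K$, the mean value theorem gives
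$$d_{n+1}=d_n+\alpha(n)\big(\mathbf A(\xi_n)+R_n\big)(d_n,\hat d_n),$$
where $\|R_n\|\le\varpi(r)$ and $\varpi(r)\to0$ as $r\to0$.

Consider the run that starts at $m_k$, $k\ge1$. It uses no time stamp before $m_k$, and its stamps change at most $P$ times. By Gronwall's inequality, both the maximum and the total variation of $(d_n,\hat d_n)$ over the run are at most $C\|d_{m_k}\|$. On $\Omega_m$, summation by parts shows that replacing $\mathbf A(\xi_n)+R_n$ by $\mathbb E\mathbf A$ changes every partial sum by at most $C(\eta+\varpi(r))\|d_{m_k}\|$.

What remains is the Euler scheme for (3), with cell lengths within $\eta$ of $T$. Applying Gronwall's inequality in each of the $P$ cells gives
$$\|d_{m_{k+1}}-Md_{m_k}\|\le C\big(\eta+\varpi(r)+\alpha(m)\big)\|d_{m_k}\|\le\zeta\|d_{m_k}\|$$
for small $\eta$ and $r$ and large $m$. The constant $C$ does not depend on $k$ or $m$.

*Step 4: separation.* On $G\cap G'\cap\Omega_m\cap\{|\tilde V^u|\ge2b\}$, (9) and (10) give
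$$|d^u_{m_K}|\ge b\,\alpha(m')\bar\rho^{K-1}\ge c'm$$
for some $c'>0$, because $\bar\rho^K\ge m^2$. For large $m$, this contradicts $|d_{m_K}|\le2r$.

The event $\Omega_m\cap\{|\tilde V^u|\ge2b\}$ has conditional probability at least $2p$. Therefore
$$2\,\mathbb P(G\mid\mathcal F_m)-1\le\mathbb P(G\cap G'\mid\mathcal F_m)\le1-2p.\qquad∎$$

*Proof of Theorem 2.* Take the network of Lemma 3 and condition on it. Choose an infinite sequence of disjoint $(g,I,\kappa)$-bursts that are late enough for Lemma 5. The probability of staying within $r$ of $x_*$ during $N$ given bursts is at most $(1-p)^N$. Hence the probability of staying there from any fixed time onward is zero. ∎

## VIII. Robust vs. Fragile Equilibria of Gradient Play

*Proof of Theorem 3(a).* Take $x_*=0$ and put $b_i=-J_{ii}$. Since $\rho(|H|)<1$, we may rescale the coordinates so that all row sums of $|H|$ are below one. In the maximum norm, there is then $\kappa<1$ with
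$$|h^i(y)+b_iy^i|\le\kappa b_i|y|$$
for all small $y$. The iteration reads
$$x^i_{n+1}=(1-\alpha(n)b_i)x^i_n+\alpha(n)\big(h^i(x^i_n,\hat x^i_n)+b_ix^i_n\big)+\alpha(n)\psi^i_{n+1}.$$
Here $\psi_{n+1}$ is a martingale difference, and $\sum_n\alpha(n)\psi_{n+1}$ converges almost surely on $\mathcal C$.

By Lemma 2 and Fatou's lemma, for every $R$ there are almost surely infinitely many stretches of $R$ consecutive windows that are not stale. So (8) gives $\liminf_ku_k=0$ on $\mathcal C$.

Fix a small $r>0$. Choose a large $k$ such that $u_k\le\kappa r$ and all interval sums of $\alpha(n)\psi_{n+1}$ after $n_k$ are below $(1-\kappa)r/2$. Suppose $|x_m|\le r$ for $\nu(n_k)\le m\le n$. Unrolling the recursion from $n_k$ writes $x^i_{n+1}$ as a convex combination of numbers of modulus at most $\kappa r$, plus a noise sum with monotone weights in $[0,1]$. By summation by parts, the noise sum is at most $(1-\kappa)r$. By induction, $|x_n|\le r$ for all $n\ge n_k$. Since $r$ is arbitrary, $x_n\to0$. ∎

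*Proof of Theorem 3(b).* The covariance of $V$ is nonsingular, so it suffices to find $g$ and $T$ with $\rho(M(g,T))>1$. As $T\to\infty$, $M(g,T)$ converges to the map $M(g):y_0\mapsto y_P$ given by
$$y^i_{p+1}=\sum_jH_{ij}\,y^j_{g_{ij}(p)}.$$
It therefore suffices to find $g$ with $\rho(M(g))>1$.

These matrices are block triangular with respect to the strongly connected components of $|H|$. We may thus assume that $|H|$ is irreducible. The matrix $I-H=\operatorname{diag}(J)^{-1}J$ is invertible, and its diagonal blocks inherit this property.

Write $H=H^+-H^-$ in positive and negative parts. Let $g_{ij}(p)=p$ if $H_{ij}\le0$, and $g_{ij}(p)=\max\{p-1,0\}$ otherwise. Then $M(g)=Y_P$, where
$$Y_{-1}=Y_0=I,\qquad Y_{p+1}=-H^-Y_p+H^+Y_{p-1}.$$

For $P\ge2$, form a second pattern in which agent $i$ keeps its previous time stamps during the last cell. This replaces row $i$ of $Y_P$ by row $i$ of $Y_{P-1}$. The traces of the two matrices differ by $(Y_P-Y_{P-1})_{ii}$. If this entry is unbounded in $P$ for some $i$, then one of the traces exceeds $D$ in modulus for some $P$, and we are done.

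By induction, $Y_p-Y_{p-1}=(-1)^{p-1}Z_p(H-I)$, where
$$Z_0=0,\qquad Z_1=I,\qquad Z_{p+1}=H^-Z_p+H^+Z_{p-1}.$$
Let $N(z)=zH^-+z^2H^+$. Since $\rho(N(1))>1$, there is a smallest $z_0\in(0,1)$ with $\rho(N(z_0))=1$. For $0<z<z_0$,
$$\sum_{p\ge1}z^pZ_p(H-I)=z\,(I-N(z))^{-1}(H-I).\tag{11}$$

The Perron root of the irreducible matrix $N(z_0)$ is simple. Hence
$$\big(1-\rho(N(z))\big)(I-N(z))^{-1}\to vw^\top\quad\text{as }z\uparrow z_0,$$
with strictly positive vectors $v$ and $w$. Since $H-I$ is invertible, $v_i\,(w^\top(H-I))_i\ne0$ for some $i$. So the $(i,i)$ entry of (11) is unbounded as $z\uparrow z_0<1$, and its coefficients must be unbounded. ∎

## IX. A Cooperative Game in Which 3DPG Attains the Threshold

There are three agents with scalar local states and with actions in $[-2,2]$. Regardless of the actions, each state is drawn uniformly from the eight points
$$\pm(1,0,0),\quad\pm(0,1,0),\quad\pm(0,0,1),\quad\pm(2,2,2).$$
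The exploration noise is independent and uniform on $\{-1,1\}^3$.

Let $\sigma(v)=v-\varepsilon\log\cosh v$, where $\varepsilon>0$ is a sufficiently small absolute constant. With $z=(s,a)\in\mathbb R^6$, define
$$r^i(s,a)=\sigma(a^1+a^2+a^3),\qquad\pi^i(s^i;\phi^i)=\tanh(\phi^is^i),\qquad Q^i(s,a;\theta^i)=\sigma(\theta^i\cdot z).$$
The point $x_*$ is given by $\phi=0$ and $\theta^i=\theta_*:=(0,0,0,1,1,1)$. Assumption (A3) clearly holds.

Put $\bar z(s;\phi)=(s,\pi(s;\phi))$ and $G(\theta,\phi)=\mathbb E\log\cosh(\theta\cdot\bar z(s;\phi))$. Since $\bar z$ is odd in $s$,
$$\mathbb E\,\sigma(\theta\cdot\bar z(s;\phi))=-\varepsilon G(\theta,\phi).\tag{12}$$
The expected return of the policy $\phi$ is thus $-\varepsilon G_0(\phi)/(1-\gamma)$, where
$$G_0(\phi)=G(\theta_*,\phi)=\tfrac14\Big(\sum_i\log\cosh(\tanh\phi^i)+\log\cosh S\Big),\qquad S=\sum_j\tanh2\phi^j.$$

At a critical point of $G_0$, $\operatorname{sign}\phi^i=-\operatorname{sign}S$ for every $i$. This forces $S=0$ and $\phi=0$. So $\phi=0$ is the optimal policy and the only Nash equilibrium in the policy class. Its value function is zero, so its exact critic is $\theta_*$.

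**Lemma 6.** *Under (A2) and (A5), the iterates are almost surely bounded on every network.*

**Lemma 7.** *Every solution of $\dot x=h(x)$ converges to $x_*$.*

Both lemmas are proved in the Appendix.

**Lemma 8.** *The equilibrium $x_*$ is stable and fragile.*

*Proof.* Order the coordinates as $(\theta;\phi)$. At $x_*$, the temporal difference error vanishes for every sample. So only its derivative contributes to the linearized critic update.

The derivatives of the target term $\gamma\sigma(\theta^i\cdot\bar z(s_{n+1};\hat\phi^i))$ at $x_*$ are odd in $s_{n+1}$, and they average to zero. The remaining part $\sigma(\theta_*\cdot z)-\sigma(\theta^i\cdot z)$ vanishes for every $z$ when $\theta^i=\theta_*$. Hence the only nonzero mean derivative of critic $i$'s update is the one in $\theta^i$. It equals $-\mathbb E[\sigma'(\theta_*\cdot z)^2zz^\top]$, which is negative definite by (13) in the Appendix.

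By (12), the $\phi\phi$ block of $J$ is
$$-\varepsilon\nabla^2G_0(0)=-\tfrac\varepsilon4\big(I+4\,\mathbf 1\mathbf 1^\top\big).$$
So $J$ is block triangular with negative definite diagonal blocks, and $x_*$ is stable.

The diagonal entries $-5\varepsilon/4$ of the $\phi\phi$ block belong to $A$. Its off-diagonal entries $-\varepsilon$ belong to the $B_{ij}$. Take the pattern with $P=1$ and the vector $v=(0;\mathbf 1)$. The solution of (3) from $v$ is $f(t)v$, where $f'=-\frac54\varepsilon f-2\varepsilon$ and $f(0)=1$. Thus
$$M(g,T)v=\big(\tfrac{13}5e^{-5\varepsilon T/4}-\tfrac85\big)v,$$
and this eigenvalue is below $-1$ for large $T$.

Finally, $F(x_*,\xi_n)=(0;s_n)$. So $V=(0;s_1-s_1')$, which equals $4v$ with probability $1/64$. ∎

*Proof of Theorem 4.* Part (a) is Lemma 6. By Lemmas 6–8, $x_*$ is stable and $\mathbb P(\mathcal C)=1$. Lemma 1 and Theorem 1 give (b), and also the convergence in probability in (c).

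Suppose $\phi_n$ converges on the network of Theorem 2. There $\nu(n)\to\infty$, and only actor parameters are aged, so $e_n\to0$. Comparing with the flow as in Lemma 4 gives
$$|x_{n_{k+1}}-x_*|\le\tfrac12|x_{n_k}-x_*|+o(1),$$
and hence $x_n\to x_*$. By Lemma 8 and Theorem 2, this has probability zero. ∎

## X. Conclusions and Future Work

At stable equilibria, the moment condition of 3DPG can be weakened from $\mathbb E\bar\tau^q<\infty$ to $\mathbb E\Psi_q(\bar\tau)<\infty$. It cannot be weakened further, even for one fixed cooperative game with bounded iterates and fresh data. Beyond the threshold, the agents are close to the optimum with high probability at any late time, yet they almost surely leave it infinitely often.

Three questions remain open: the boundary case $\rho(|H|)=1$, a matrix criterion for fragility with vector-valued parameters, and an extension of Theorem 2 to general Markovian sampling.

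## Appendix: Missing Proofs

*Proof of Lemma 1.* Fix $R\in\mathbb N$ and let
$$\tilde w_n=\big(F(x_{n-1},\xi_n)-h(x_{n-1})\big)\mathbf 1\{|x_{n-1}|\le R\}.$$
On $\{\sup_n|x_n|\le R\}$, we have $w_n-\tilde w_n=\mathcal O(\alpha(n))$.

The variable $\tilde w_n$ is bounded, $\mathcal F_{n+1}$-measurable, and centered given $\mathcal F_{n-1}$. So the even terms and the odd terms are each martingale differences. Over the range in (A4), $\sum_k\alpha(k)^2\le T\alpha(n)$. The maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma bound the maximum in (A4) by $\mathcal O(\sqrt{\alpha(n)\log n})$. Take the union over $R$ and over integer $T$. ∎

In the remaining proofs, $C$ denotes constants that do not depend on $\varepsilon\le1/2$ or on $\gamma$.

For $z=(s,\pi(s;\phi)+\mathcal N)$ and $y=(y_s,y_a)\in\mathbb R^6$, we have
$$\mathbb E(y\cdot z)^2=\mathbb E(y_s\cdot s+y_a\cdot\pi)^2+|y_a|^2.$$
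Also $|y_s|^2/4\le\mathbb E(y_s\cdot s)^2\le2\,\mathbb E(y_s\cdot s+y_a\cdot\pi)^2+6|y_a|^2$. Therefore, for every $\phi$,
$$\mathbb E(y\cdot z)^2\ge|y|^2/25.\tag{13}$$

Moreover,
$$\partial_{\phi^i}G(\theta,\phi)=\frac{\theta_{3+i}}4\Big(\operatorname{sech}^2(\phi^i)\tanh(\theta_i+\theta_{3+i}\tanh\phi^i)+2\operatorname{sech}^2(2\phi^i)\tanh\big(\theta\cdot\bar z((2,2,2);\phi)\big)\Big).\tag{14}$$
If $|\theta-\theta_*|\le1/4$ and $|\phi^i|\ge1$, then $\theta_i+\theta_{3+i}\tanh\phi^i$ has the sign of $\phi^i$ and modulus at least $1/4$. Note also that $\operatorname{sech}^2(2\phi^i)/\operatorname{sech}^2(\phi^i)\to0$ as $|\phi^i|\to\infty$.

*Proof of Lemma 6.* We use an elementary fact. Suppose that $v_{n+1}-v_n\to0$, that $\sum_n\varsigma_n$ converges, and that
$$v_{n+1}\le v_n-b\,\alpha(n)+\varsigma_n\quad\text{whenever $v_n>R$ and $n$ is large}.$$
If $b\ge0$, then $v_n$ is bounded above. If $b>0$, then $\limsup v_n\le R$. Both claims follow by summing over an excursion above $R$.

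*Critics.* Let $y_n=\theta^i_n-\theta_*$, $z_n=(s_n,a_n)$ and $z'_n=\bar z(s_{n+1};\hat\phi^i_n)$. Since $|\sigma'-1|\le\varepsilon$ and $\sigma(0)=0$,
$$y_{n+1}=y_n+\alpha(n)\big(-(y_n\cdot z_n)z_n+\gamma(\theta^i_n\cdot z'_n)z_n+\mathcal O(\varepsilon)(1+|y_n|)\big).$$
For $v_n=\log(1+|y_n|^2)$, concavity of the logarithm gives
$$v_{n+1}-v_n\le\alpha(n)\Big(\frac{-2(y_n\cdot z_n)^2+2\gamma(\theta^i_n\cdot z'_n)(y_n\cdot z_n)}{1+|y_n|^2}+C\varepsilon\Big)+C\alpha(n)^2.$$

The term containing $z'_n$ is bounded. It is centered given $\mathcal F_n$, because $z'_n$ is odd in $s_{n+1}$ whatever the ages are.

In the first term, exchanging $y_n$ and $y_{n-1}$ changes the fraction by $\mathcal O(\alpha(n))$. Both $y_{n-1}$ and $\phi_n$ are $\mathcal F_{n-1}$-measurable, so (13) applies conditionally on $\mathcal F_{n-1}$. Collect the bounded martingale differences, multiplied by $\alpha(n)$, and the $\mathcal O(\alpha(n)^2)$ terms in $\varsigma_n$. We obtain
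$$v_{n+1}\le v_n+\alpha(n)\Big(C\varepsilon-\frac2{25}\,\frac{|y_n|^2}{1+|y_n|^2}\Big)+\varsigma_n,$$
where $\sum_n\varsigma_n$ converges almost surely. For small $\varepsilon$, the elementary fact yields $\limsup|y_n|\le1/8$.

*Actors.* We may now assume $|y_n|\le1/4$. Agent $i$ moves only if $s^i_n\ne0$. In the states $\pm(2,2,2)$, its increment has modulus at most $C\alpha(n)\operatorname{sech}^2(2\phi^i_n)$, whatever the ages are.

In the two states with $s^i_n=\pm1$, the increment involves no aged parameter. Replace $\theta^i_n$ by $\theta^i_{n-1}$ there, at a cost of $\mathcal O(\alpha(n)^2)$. Given $\mathcal F_{n-1}$, the mean contribution of these two states is then $-\varepsilon\alpha(n)$ times the first summand of (14). The martingale remainders form an almost surely convergent series.

For $|\phi^i_n|$ above a constant that depends on $\varepsilon$, this inward drift exceeds the bound for the states $\pm(2,2,2)$. Apply the elementary fact with $b=0$ to $\phi^i_n$ and to $-\phi^i_n$. ∎

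*Proof of Lemma 7.* By (12), the ODE is
$$\dot\theta^i=-\mathbb E\Big[\big(\sigma(\theta^i\cdot z)-\sigma(\theta_*\cdot z)+\gamma\varepsilon G(\theta^i,\phi)\big)\sigma'(\theta^i\cdot z)z\Big],\qquad\dot\phi^i=-\varepsilon\,\partial_{\phi^i}G(\theta^i,\phi).$$
Put $y^i=\theta^i-\theta_*$, and let
$$Y=\limsup_{t\to\infty}\max_i|y^i(t)|,\qquad\Gamma=\limsup_{t\to\infty}G_0(\phi(t))\le2.$$

We have $\sigma'\ge1-\varepsilon$ and $G(\theta^i,\phi)\le G_0(\phi)+C|y^i|$. With (13), this gives
$$\frac12\frac{d}{dt}|y^i|^2\le-\frac{(1-\varepsilon)^2}{25}|y^i|^2+C\varepsilon\big(G_0(\phi)+|y^i|\big)|y^i|.$$
For small $\varepsilon$, solutions therefore exist for all time, and $Y\le C\varepsilon\Gamma\le1/8$.

By (14) and the observations after it, $\phi(t)$ then enters a cube $[-R,R]^3$ and stays there, where $R$ is an absolute constant. The only critical point of $G_0$ is $0$, and its Hessian there is positive definite. Hence $|\nabla G_0|^2\ge bG_0$ on the cube, for an absolute constant $b>0$. Since $|\nabla_\phi G(\theta^i,\phi)-\nabla G_0(\phi)|\le C|y^i|$ there, we get
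$$\frac{d}{dt}G_0(\phi)\le-\frac{\varepsilon b}2G_0(\phi)+C\varepsilon\max_i|y^i|^2$$
for large $t$. Thus $\Gamma\le CY^2$.

Combining the two bounds gives $Y\le C\varepsilon Y^2$ with $Y\le1/8$. For small $\varepsilon$, this forces $Y=0$, and hence $\Gamma=0$. So $\theta^i\to\theta_*$ and $\phi\to0$. ∎
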